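# SHARP BOUNDS ON STALLING UNDER BLAND'S PIVOTING RULE

Claude

*Autonomous unpublished manuscript*

On a linear program in equality form with $n$ nonnegative variables, the simplex method under Bland's least-index rule is shown to make fewer than $4\varphi^n$ consecutive degenerate pivots, where $\varphi=(1+\sqrt5)/2$. This is best possible up to a constant factor. The total number of pivots, degenerate or not, is shown to be $O(1.8^n)$.

**1. A bound on consecutive degenerate pivots.** We study the problem

$$\begin{aligned}&\text{maximize}\quad x_0,\\ &\text{subject to}\quad Ax=b,\quad x_j\geqslant0\quad(j\in E=\{1,\ldots,n\}),\end{aligned}\tag{1.1}$$

in which $A$ is an $(m+1)\times(n+1)$ matrix of rank $m+1$. The variable $x_0$ is always basic, and by a *basis* we mean the set of the $m$ other basic indices. Starting from a feasible basis, Rule I of Bland [4] brings in the variable of least index with a negative entry in row 0 of the tableau. It also breaks ties in the ratio test by least index. A pivot is *degenerate* if it leaves the basic solution unchanged. A finite sequence of consecutive degenerate pivots is a *stall*.

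Bland proved that Rule I cannot cycle, and remarked that it makes at most $2^j$ pivots in column $n-j$. The resulting bound $2^n-1$ and the bound $\binom nm$ on the number of bases are the best upper bounds for Rule I that we know of in terms of $m$ and $n$, even for a single stall. Neither is $O(c^n)$ for any $c<2$ when $m$ is near $n/2$.

In the other direction, Avis and Chvátal [2] obtained order $\varphi^{n/2}$ pivots on the Klee–Minty cubes [9], and a suitable ordering of the variables gives $2^{n/2}-1$ (see [7, Lemma 15]). Deformed products give lower bounds in fixed dimension for Rule I [1] and for the related criss-cross method [8]. Cunningham [5] exhibited exponential stalling in the network simplex method. There are other rules whose stalls have linear length, but they must be supplied with an improving feasible direction [10], or with a shadow edge and a compatible basis [3].

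We determine the longest stall of Rule I to within a constant factor. The upper bound is proved in this section and the matching examples are given in §2. In §3 we deduce that the whole computation takes $O(1.8^n)$ pivots.

**THEOREM 1.1.** *A stall under* Rule I *in which $h$ distinct variables enter or leave the basis has fewer than $4\varphi^h$ pivots. In particular, every stall has fewer than $4\varphi^n$ pivots.*

We write a stall as a word, show that certain patterns cannot occur in it, and then bound the length of any word that avoids them.

Fix a stall. Let $K$ be the set of indices of the variables that enter or leave; these variables are zero throughout. Record a pivot in which $x_s$ enters and $x_r$ leaves by the two letters $s^+r^-$, and let $W$ be the resulting word. Starting from the initial basis, let $j^+$ add $j$ to the current set and let $j^-$ remove it. Thus the letters with a given index alternate in sign. Write $S(\alpha)$ for the current set just before an occurrence $\alpha$ of a letter.

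Each occurrence carries a vector. For $\alpha=s^+$ it is row 0 of the tableau of $S(\alpha)$. This vector $Y$ lies in the row space of $A$ and satisfies

$$y_0=1,\qquad y_j=0\ \ (j\in S(\alpha)),\qquad y_s<0,\qquad y_j\geqslant0\ \ (j<s).\tag{1.2}$$

For $\alpha=r^-$ it is the direction $Z$ in which the pivot attempts to move, scaled so that $z_0=1$. We have $AZ=0$ and, by the choice of the leaving variable,

$$z_0=1,\qquad z_j=0\ \ (j\in E\setminus S(\alpha)),\qquad z_r<0,\qquad z_j\geqslant0\ \ (j\in K,\ j<r).\tag{1.3}$$

Let $W_k$ be the word obtained from $W$ by erasing all letters of index less than $k$. Part (i) of the following lemma, and the use of orthogonality to prove it, are the substance of Bland's proof. Parts (ii) and (iii) carry his argument further.

**LEMMA 1.2.** *No $W_k$ contains a string of consecutive letters of any of the forms*

$$\text{(i)}\ \ d^-Pd^+,\qquad\text{(ii)}\ \ a^+d^-Pa^-d^+,\qquad\text{(iii)}\ \ a^+e^-Pd^-e^+a^-d^+,$$

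*where $a,d,e$ are indices and $P$ is a possibly empty string of positive letters. The same holds with all signs reversed.*

PROOF. Let $\alpha=r^-$ and $\beta=s^+$ occur in $W_k$, in either order, with vectors $Z$ and $Y$. Since $Y\cdot Z=0$ and $y_0z_0=1$, some $j\in E$ has $y_jz_j<0$. Call $j$ a *witness* for the pair. By (1.2) and (1.3), $j\in S(\alpha)\setminus S(\beta)\subseteq K$ and $j\geqslant\min\{r,s\}\geqslant k$. The possible witnesses can therefore be read from $W_k$.

In (i), the only possible witness for $d^-$ and $d^+$ is $d$. But both vectors are negative at $d$.

Next, suppose a letter of index $a$ is immediately followed in $W_k$ by a letter of the opposite sign. The only possible witness is $a$, and the first vector is negative at $a$. Hence *the vector of the second letter is positive at $a$*.

In (ii), the vectors of $d^-$ and $d^+$ are thus both positive at $a$ and both negative at $d$. No other index can be a witness, so (ii) cannot occur.

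In (iii), the vector $Z$ of $e^-$ has $z_a>0$ and $z_e<0$. The vector of $e^+$ is positive at $d$ and negative at $e$. The witness for this pair must be $d$, so $z_d<0$. The vector of the final $d^+$ is positive at $a$ and negative at $d$, and so has the same signs as $Z$ in both places. Since $e$ has returned to the current set, $a$ and $d$ are the only possible witnesses for $e^-$ and the final $d^+$. This is a contradiction.

For the reversed signs, exchange the roles of $Y$ and $Z$. ∎

The rest of the proof concerns words only. Renumber $K$ as $\{1,\ldots,h\}$, preserving order. We build $W=W_1$ from the empty word $W_{h+1}$, passing from $W_{d+1}$ to $W_d$ by inserting the letters of index $d$. By (i), no two inserted letters are adjacent.

A *run* is a maximal string of letters of one sign. It is a *single* if its length is 1, a *double* if its length is 2, and *long* if its length is at least 2. A letter $\alpha$ of $W_{d+1}$ *agrees* if it is positive and $d\in S(\alpha)$, or negative and $d\notin S(\alpha)$. By (i), there is an agreeing letter between any two successive inserted letters. We say that a run of $W_{d+1}$

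- *gains* a letter if a letter of its own sign is inserted inside it or at one of its ends;
- is *split* if a letter of the opposite sign is inserted between two of its letters;
- is *idle* if none of its letters agrees.

A *pause* is a maximal sequence of consecutive idle runs. No run of $W_1$ is regarded as split. Each long run of $W_d$ contains letters from exactly one run of $W_{d+1}$, called its *parent*. Statements made below for positive runs apply also with signs reversed.

*Observation* 1.3. Let $\rho$ be a positive run of $W_{d+1}$, and let $\sigma$ be the next run, if there is one.

(a) $\rho$ gains at most one letter and is split at most once. If both happen, the gained letter comes first.

(b) If $\rho$ is split, then neither $\rho$ nor $\sigma$ is idle, and $\sigma$ gains no letter.

(c) If $\rho$ is neither split nor idle, then no $d^+$ is inserted directly after $\rho$. If in addition $\sigma$ is not idle, then $\sigma$ gains a letter somewhere before its last letter.

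(d) A pause has at most two runs. If $W_{d+1}$ has $R$ runs and $\pi$ pauses, and $I$ letters are inserted, then $I\leqslant R-2\pi+3$.

PROOF. A failure of (a) would produce pattern (i).

For (b), the letter before the splitting $d^-$ agrees. By (i), the next $d^+$ comes after the first letter of $\sigma$, so that letter agrees. The next $d^-$ after that comes after a positive letter beyond $\sigma$.

For (c), $d$ is in the current set at the last letter of $\rho$. If $\sigma$ is not idle, $d$ is out of the set at some letter of $\sigma$.

For (d), the middle one of three consecutive idle runs would be enclosed by two inserted letters and contain no agreeing letter, which is impossible. Now choose an agreeing letter between each two successive inserted letters. The chosen letters alternate in sign and survive the deletion of all pauses. Deleting a pause lowers the number of runs by 2, or by at least 1 if the pause is at an end of the word. Hence $I-1\leqslant R-2\pi+2$. ∎

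Call a double $a^+u^+$ *locked* if the next two runs are singles and the first of them is $a^-$. Negative locked doubles are defined in the same way.

*Observation* 1.4. (a) A long run whose parent is a split double is locked. (b) If a locked run is split, then a pause begins at the second single after it.

PROOF. In (a), Observation 1.3(a) shows that the double $u^+v^+$ becomes $d^+u^+d^-v^+$, with $v^+$ a single.

In (b), let $a^+u^+a^-v^+$ receive $d^-$ after $a^+$. By (i) and (ii), the next $d^+$ cannot precede $v^+$. So $a^-$ agrees and $v^+$ does not. ∎

Call a long run *good* if at least one of the following holds:

- it is locked;
- the next run is locked;
- the next run is a double, and the two runs are not both split.

All other long runs are *bad*. Suppose $W_k$ has $L$ letters, $R$ runs and $N$ bad runs. Let $X$ be the sum of $\ell-2$ over its long runs, where $\ell$ is the length of the run. Put

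$$\Phi(W_k)=\varphi L+R+\varphi^{-2}X+\varphi^{-1}N.$$

**LEMMA 1.5.** $\Phi(W_d)\leqslant\varphi\,\Phi(W_{d+1})+8$ *for* $1\leqslant d\leqslant h$.

PROOF. Unprimed quantities refer to $W_{d+1}$ and primed ones to $W_d$. Among the long runs of $W_{d+1}$, let $t$ be split and $f$ unsplit. Let $g$ of the unsplit ones gain a letter. Then

$$L-R=t+f+X,\qquad L'=L+I,\qquad R'\leqslant R+2t+2,\qquad X'\leqslant X+g.$$

The last inequality holds because a split run of length $\ell$ leaves two nonempty parts of total length at most $\ell+1$. Using Observation 1.3(d) and the identities $\varphi^2=\varphi+1$ and $1+\varphi^{-1}-\varphi^{-2}=2\varphi^{-1}$, we get

$$\Phi'-\varphi\Phi\leqslant\bigl(t+\varphi^{-2}g+\varphi^{-1}N'\bigr)-\bigl(f+N+2\varphi^{-1}X+2\varphi\pi\bigr)+2+3\varphi .$$

Since $2+3\varphi+\varphi^{-1}<8$, it suffices to prove

$$t+\varphi^{-2}g+\varphi^{-1}N'\leqslant f+N+2\varphi^{-1}X+2\varphi\pi+\varphi^{-1}.\tag{1.4}$$

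We regard the left side as charges and the right side as funds. Each unsplit long run of $W_{d+1}$ has an *$f$-fund* of 1. Each bad run has an *$N$-fund* of 1. Each run of length $\ell\geqslant3$ has an *$X$-fund* of $2(\ell-2)\varphi^{-1}$. Each pause has a fund of $2\varphi$.

*A split run $\rho$ carries a charge of 1.* If $\rho$ is bad, its $N$-fund pays. If $\rho$ is good and the next run is an unsplit double, the $f$-fund of that double pays. Otherwise $\rho$ or the next run is both locked and split, and the pause given by Observation 1.4(b) pays.

*An unsplit long run that gains a letter carries a charge of $\varphi^{-2}$.* Its own $f$-fund pays.

*A bad run $\rho'$ of $W_d$ carries a charge of $\varphi^{-1}$.* Let $\rho$ be its parent, and let $\sigma,\tau$ be the next two runs of $W_{d+1}$, as far as they exist. By Observation 1.4(a), $\rho$ is not a split double. Apply the first of these rules that fits.

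(1) If $\rho$ has length at least 3, its $X$-fund pays.

(2) If $\rho$ is a bad double, its $N$-fund pays.

(3) If $\rho$ is the last run, the final term of (1.4) pays.

(4) If one of $\rho,\sigma,\tau$ is idle, a pause containing such a run pays.

(5) If $\sigma$ is long and unsplit, its $f$-fund pays.

(6) If $\sigma$ is split and its first part in $W_d$ has length at least 3, then $\sigma$ has length at least 3, and its $X$-fund pays.

We claim that some rule fits. Suppose not, and take $\rho$ positive. Then $\rho$ is a single or an unsplit good double, and none of $\rho,\sigma,\tau$ is idle. Moreover, $\sigma$ is a single, or is split with a first part of length at most 2. By Observation 1.3(a) and (c), the run after $\rho'$ is the double $d^-v^-$, where $v^-$ is the first letter of $\sigma$. Put $e=d-1$. There are three cases.

- *$\rho$ is a single $u^+$.* Then $\rho'=d^+u^+$ by Observation 1.3(c). If both $\rho'$ and $d^-v^-$ were split, $W_e$ would contain $d^+e^-u^+d^-e^+$, contrary to (ii). So $\rho'$ is good.

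- *$\rho$ is a good double that is not locked.* Then $\sigma$ is a double, and it is split. By Observation 1.4(a), $d^-v^-$ is locked. So $\rho'$ is good.

- *$\rho=a^+u^+$ is locked.* By Observation 1.3(c), applied to $\rho$ and then to $\sigma$, the run $\rho'$ ends in $u^+$ and is followed by $d^-a^-d^+$. Suppose both $\rho'$ and $d^-a^-$ were split. The letter $e^-$ that splits $\rho'$ directly follows either $d^+$ or $a^+$. Accordingly, $W_e$ contains $d^+e^-Pd^-e^+$ or $a^+e^-Pd^-e^+a^-d^+$, since (i) excludes further letters of index $e$ inside these strings. This contradicts (ii) or (iii). So $\rho'$ is good.

Each case contradicts the choice of $\rho'$, and the claim follows. It remains to check that no fund is overdrawn.

An $N$-fund pays 1 if its run is split, and at most $\varphi^{-1}$ otherwise. Rule (3) is used at most once.

Consider the $f$-fund of a run $\sigma$. If the preceding run is split, then $\sigma$ gains no letter and rule (5) does not apply, so the fund pays at most 1. Otherwise it pays at most $\varphi^{-2}+\varphi^{-1}=1$.

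The $X$-fund of a run of length $\ell\geqslant3$ can meet $2(\ell-2)$ charges of size $\varphi^{-1}$. It receives at most three. It receives three only if the run is split into parts of lengths at least 3 and at least 2, in which case $\ell\geqslant4$.

Finally, consider a pause. Under rule (4), the parent is an unsplit run that lies in the pause or is one of the two runs before it. These charges total at most $4\varphi^{-1}<2\varphi$. Suppose the pause also pays for split runs. Then the two runs before it are a split locked run and a single that gains no letter, and neither gives a charge under rule (4). The only split runs charged to the pause are that locked run and its predecessor. The total is then at most $2+2\varphi^{-1}=2\varphi$. This proves (1.4). ∎

PROOF OF THEOREM 1.1. Since $\Phi(W_{h+1})=0$, Lemma 1.5 gives

$$\Phi(W)\leqslant8(1+\varphi+\cdots+\varphi^{h-1})<8\varphi^{h+1}.$$

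Hence $W$ has fewer than $8\varphi^h$ letters. Each pivot contributes two of them. ∎

**2. Problems that attain the bound.** Let $F_0=0$, $F_1=1$, $F_2=1,\ldots$ be the Fibonacci numbers.

**THEOREM 2.1.** *For every odd $n\geqslant5$ there is a problem* (1.1) *with $b=0$ and $m=(n+1)/2$, and an initial basis, from which* Rule I *makes exactly $F_{n-3}+3F_{n-5}$ pivots, all degenerate.*

Even $n$ is handled by adding a zero column. Thus the longest possible stall under Rule I has length $\Theta(\varphi^n)$.

For $4\leqslant j\leqslant n$ put $\mu_j=\frac12-\frac1j$ if $j$ is odd, and $\mu_j=2+\frac1j$ if $j$ is even. Then, for $j>k\geqslant4$,

$$\mu_j>\mu_k\ \text{ if $k$ is odd},\qquad\mu_j<\mu_k\ \text{ if $k$ is even}.\tag{2.1}$$

Define plane vectors $v_j=(-1,\mu_j)$ and $w_j=(-\mu_j,-1)$, so that $w_k\cdot v_j=\mu_k-\mu_j$. Let $\ell_j$ be the line spanned by $v_j$. For $3\leqslant k\leqslant n$ put

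$$\zeta_k(x)=\sum_{j>k,\ j\text{ odd}}x_jv_j .$$

The equations of the problem are

$$\begin{aligned}x_1&=-3x_0+(-1,1)\cdot\zeta_3(x),\\ x_2&=7x_0+(3,-1)\cdot\zeta_3(x),\\ x_3&=6x_0+(4,-1)\cdot\zeta_3(x),\\ x_k&=w_k\cdot\zeta_k(x)\qquad(k=4,6,\ldots,n-1).\end{aligned}\tag{2.2}$$

The initial basis is $\{2,3\}\cup\{4,6,\ldots,n-1\}$. It is a basis because setting the other variables of $E$ to zero forces $x=0$.

We follow the computation one letter at a time, as in §1. The current set $S$ is alternately *low* (a basis, with its vector $Y$) and *high* (a basis together with an entering index, with its vector $Z$). Since $b=0$, each step adds or removes the least index at which the current vector is negative.

For a high set, write $\zeta_k=\zeta_k(Z)$. For a low set, put

$$\eta_k=y_1(-1,1)+y_2(3,-1)+y_3(4,-1)+\sum_{4\leqslant i\leqslant k,\ i\text{ even}}y_iw_i .$$

Because $Y$ is a combination of the equations (2.2) and $y_0=1$,

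$$3y_1-7y_2-6y_3=1,\qquad y_k=-\eta_{k-1}\cdot v_k\quad(k\geqslant5\text{ odd}).\tag{2.3}$$

The set $S$ also determines subspaces $\Lambda_n,\ldots,\Lambda_3$ of $\mathbb R^2$. Put $\Lambda_n=0$ and

$$\Lambda_{k-1}=\begin{cases}\Lambda_k+\ell_k&\text{if $k$ is odd and }k\in S,\\ \Lambda_k\cap\ell_k&\text{if $k$ is even and }k\notin S,\\ \Lambda_k&\text{otherwise.}\end{cases}$$

Since $Y$ vanishes on $S$ and $Z$ vanishes on $E\setminus S$, downward induction on $k$ gives the following.

*Observation* 2.2. If $S$ is high, then $\zeta_k\in\Lambda_k$. If $S$ is low, then $\eta_k\perp\Lambda_k$.

A *$k$-period* is a maximal stretch of the computation during which $S\cap\{k+1,\ldots,n\}$ is constant. It ends as soon as the current vector has no negative entry among $1,\ldots,k$. The subspace $\Lambda_k$ is constant on each $k$-period. Call a sequence of its successive values *admissible* if it begins with $0$ and each transition is one of

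$$0\to\ell_j,\qquad\ell_j\to\mathbb R^2\ \ (j\text{ odd}),\qquad\mathbb R^2\to\ell_j,\qquad\ell_j\to0\ \ (j\text{ even}),$$

with $j>k$. When $k=3$, we allow $\mathbb R^2\to\ell_j$ only for even $j$.

**LEMMA 2.3.** *Let $3\leqslant k\leqslant n$. Suppose the values of $\Lambda_k$, up to and including a given $k$-period, form an admissible sequence. Then at the end of that period:*

(a) *if $\Lambda_k=0$, then $S$ is low and $\eta_k\cdot v_j>0$ for all $j>k$;*

(b) *if $\Lambda_k=\ell_j$ with $j$ odd, then $S$ is low and $\eta_k$ is a positive multiple of $-w_j$;*

(c) *if $\Lambda_k=\ell_j$ with $j$ even, then $S$ is high and $\zeta_k$ is a positive multiple of $v_j$;*

(d) *if $\Lambda_k=\mathbb R^2$, then $S$ is high and $w_j\cdot\zeta_k<0$ for all $j>k$.*

PROOF. We use induction on $k$. For $k=3$, equations (2.2), (2.3) and Observation 2.2 determine entries 1, 2, 3 of the current vector in each situation below. The entries are shown up to a positive factor. We write $\mu=\mu_j$, so that $0<\mu<\frac12$ for odd $j$ and $\mu>2$ for even $j$.

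| Row | $\Lambda_3$ | $S\cap\{1,2,3\}$ | $S$ | Entries 1, 2, 3 | Next step |
|---|---|---|---|---|---|
| 1 | $0$ | $\{2,3\}$ | low | $(1,0,0)$ | period ends |
| 2 | $\ell_j$ | $\{2,3\}$ | high | $(0,\,4\mu-2,\,3\mu-6)$ | $2^-$ if $j$ is odd; otherwise period ends |
| 3 | $\ell_j$, $j$ odd | $\{3\}$ | low | $(3+\mu,\,1+\mu,\,0)$ | period ends |
| 4 | $\mathbb R^2$ | $\{3\}$ | high | $(0,0,-3)$ | $3^-$ |
| 5 | $\mathbb R^2$ | $\emptyset$ | low | $(-1,-3,2)$ | $1^+$ |
| 6 | $\mathbb R^2$ | $\{1\}$ | high | $(6,0,0)$ | period ends |
| 7 | $\ell_j$, $j$ even | $\{1\}$ | low | $(0,\,-4-\mu,\,3+\mu)$ | $2^+$ |
| 8 | $\ell_j$, $j$ even | $\{1,2\}$ | high | $(3\mu-6,\,\mu+10,\,0)$ | period ends |
| 9 | $0$ | $\{1,2\}$ | low | $(0,0,-1)$ | $3^+$ |
| 10 | $0$ | $\{1,2,3\}$ | high | $(-3,7,6)$ | $1^-$ |

The computation starts in row 1. Under an admissible sequence it passes through the rows in cyclic order, except that row 2 with $j$ even leads back to row 1. The periods end as follows.

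- In row 1, $\eta_3=\frac13(-1,1)$, which gives (a).
- In row 3, $\eta_3$ is a positive multiple of $(\mu,1)$, which gives (b).
- In rows 2 and 8, $\zeta_3$ equals $\frac3{1+\mu}v_j$ and $\frac6{4+\mu}v_j$ respectively, which gives (c).
- In row 6, $\zeta_3=(1,10)$, which gives (d).

Now let $k\geqslant4$. Proceeding in order of time, we show that the values of $\Lambda_{k-1}$ arise from those of $\Lambda_k$ by the following substitutions, all other terms being kept:

$$\begin{aligned}k\text{ odd:}&\quad 0\mapsto(0,\ell_k),\quad\text{and }\ \ell_j\mapsto(\mathbb R^2,\ell_j)\ \text{ when $\ell_j$ follows }0;\\ k\text{ even:}&\quad\mathbb R^2\mapsto(\mathbb R^2,\ell_k),\quad\text{and }\ \ell_j\mapsto(0,\ell_j)\ \text{ when $\ell_j$ follows }\mathbb R^2.\end{aligned}\tag{2.4}$$

These substitutions produce admissible sequences, including the extra condition when $k-1=3$. So the induction hypothesis applies to each $(k-1)$-period as we reach it. All signs below follow from that hypothesis and (2.1).

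Let $k$ be odd. Then $\eta_k=\eta_{k-1}$ and $\zeta_{k-1}=\zeta_k+z_kv_k$. Initially $k\notin S$, and the following cases show that $k\in S$ at the end of a $k$-period only when $\Lambda_k=0$.

- *$\Lambda_k=0$ and $k\notin S$.* The $(k-1)$-period ends low, with $y_k=-\eta_{k-1}\cdot v_k<0$. So $k$ is added and $\Lambda_{k-1}$ becomes $\ell_k$. That period ends low, with $y_k=0$ and $\eta_k$ a positive multiple of $-w_k$. This gives (a).
- *$\Lambda_k=\ell_j$ and $k\in S$.* Then $\Lambda_{k-1}=\mathbb R^2$. The $(k-1)$-period ends high, with $0>w_j\cdot\zeta_{k-1}=z_k(\mu_j-\mu_k)$. So $z_k<0$, the index $k$ is removed, and the next case applies.
- *$\Lambda_k\ne0$ and $k\notin S$.* Then $\Lambda_{k-1}=\Lambda_k$. In case (b), $y_k$ is a positive multiple of $\mu_j-\mu_k>0$. In cases (c) and (d), $z_k=0$. So the $k$-period ends together with the $(k-1)$-period and inherits its conclusion.

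Let $k$ be even. Then $\zeta_k=\zeta_{k-1}$ and $\eta_k=\eta_{k-1}+y_kw_k$. Initially $k\in S$, and the following cases show that $k\notin S$ at the end of a $k$-period only when $\Lambda_k=\mathbb R^2$.

- *$\Lambda_k=\mathbb R^2$ and $k\in S$.* The $(k-1)$-period ends high, with $z_k=w_k\cdot\zeta_k<0$. So $k$ is removed and $\Lambda_{k-1}$ becomes $\ell_k$. That period ends high, with $z_k=0$ and $\zeta_k$ a positive multiple of $v_k$. This gives (d).
- *$\Lambda_k=\ell_j$ and $k\notin S$.* Then $\Lambda_{k-1}=0$. The $(k-1)$-period ends low, with $0=\eta_k\cdot v_j=\eta_{k-1}\cdot v_j+y_k(\mu_k-\mu_j)$. So $y_k<0$, the index $k$ is added, and the next case applies.
- *$\Lambda_k\ne\mathbb R^2$ and $k\in S$.* Then $\Lambda_{k-1}=\Lambda_k$. In case (c), $z_k$ is a positive multiple of $\mu_k-\mu_j>0$. In cases (a) and (b), $y_k=0$. Again the $k$-period ends and inherits the conclusion. ∎

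PROOF OF THEOREM 2.1. There is only one $n$-period, and its sequence $(0)$ is admissible. Hence the sequences for all $k$ are admissible and are generated by (2.4). By Lemma 2.3(a), the computation ends at a low set, so the number of pivots equals the number of positive letters.

The variable $x_n$ enters once. The sequence for $k=n-1$ is $(0,\ell_n)$, and all the sequences for smaller $k$ also end in $\ell_n$. Let $p_k$ and $q_k$ count the terms $0$ and $\mathbb R^2$ in the sequence for $k$. Then $(p_{n-1},q_{n-1})=(1,0)$, and for $4\leqslant k<n$,

$$(p_{k-1},q_{k-1})=\begin{cases}(p_k,\ p_k+q_k)&\text{if $k$ is odd},\\ (p_k+q_k,\ q_k)&\text{if $k$ is even}.\end{cases}$$

For these $k$, the variable $x_k$ enters $p_k$ times if $k$ is odd and $q_k$ times if $k$ is even. In both cases the number is $F_{n-1-k}$. By the table, each of $x_1,x_2,x_3$ enters $q_3=q_4=F_{n-5}$ times. The total is

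$$1+\sum_{i=0}^{n-5}F_i+3F_{n-5}=F_{n-3}+3F_{n-5}.\qquad∎$$

**3. A bound on the total number of pivots.** Multiplying the bound of Theorem 1.1 by the number of vertices would give more than $2^n$. However, a long stall needs both a variable of high index and many variables at zero, and few of the visited vertices can supply both.

**THEOREM 3.1.** *From any feasible basis of any problem* (1.1), Rule I *terminates after at most $12n(2\varphi)^{n/2}=O(1.8^n)$ pivots.*

We need two facts. The first is Bland's remark in [4], for which we supply a proof.

*Observation* 3.2. The variable $x_k$ enters the basis at most $2^{n-k}$ times.

PROOF. Let $x_k$ enter at a basic solution $x'$ with vector $Y$, and let it next leave in a pivot that produces $x''$. Suppose no variable of larger index enters in between. Then $x''_j=0$ whenever $j\geqslant k$ and $y_j\neq0$. By (1.2),

$$x'_0=Y\cdot x'=Y\cdot x''\geqslant x''_0 .$$

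So these pivots form a stall, which contradicts Lemma 1.2(i) with signs reversed. Hence $x_k$ enters at most once more than all the variables of larger index together. The bound follows by downward induction. ∎

*Observation* 3.3. For $J\subseteq E$, at most $3\varphi^{n-|J|}$ vertices of the feasible region have $x_j=0$ for all $j\in J$.

PROOF. McMullen's upper bound theorem [11] states that a polytope of dimension $\delta\geqslant1$ with at most $M$ facets has at most

$$\binom{M-\lceil\delta/2\rceil}{\lfloor\delta/2\rfloor}+\binom{M-\lfloor\delta/2\rfloor-1}{\lceil\delta/2\rceil-1}\tag{3.1}$$

vertices. Since $\binom ai\leqslant\varphi^i(1+\varphi^{-1})^a=\varphi^{a+i}$, this is at most $\varphi^M+\varphi^{M-1}=\varphi^{M+1}$.

Truncate the face in question by an inequality $\sum_{j\in E}x_j\leqslant C$ that all its vertices satisfy. Unless the face is empty or a point, the theorem applies with $M=n-|J|+1$. Finally, $\varphi^2<3$. ∎

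PROOF OF THEOREM 3.1. Each nondegenerate pivot increases $x_0$. So there are at most $3\varphi^n\leqslant3(2\varphi)^{n/2}$ such pivots, and the degenerate pivots at any one vertex form a single stall.

For $2\leqslant k\leqslant n$, let $V_k$ be the set of vertices whose stall is nonempty and has largest index $k$. The variable $x_k$ enters or leaves at each of them, so Observation 3.2 gives

$$|V_k|\leqslant2\cdot2^{n-k}+1\leqslant3\cdot2^{n-k}.$$

For a vertex $x$, let $h_k(x)$ be the number of zeros among $x_1,\ldots,x_k$. By Theorem 1.1, the stall at $x\in V_k$ has fewer than $4\varphi^{h_k(x)}$ pivots. Expanding $(1+\varphi)^{h_k(x)}$ over subsets of these zeros, and using Observation 3.3, we obtain

$$\sum_{x\in V_k}\varphi^{2h_k(x)}=\sum_{x\in V_k}(1+\varphi)^{h_k(x)}\leqslant\sum_{J\subseteq\{1,\ldots,k\}}\varphi^{|J|}\cdot3\varphi^{n-|J|}=3\cdot2^k\varphi^n .$$

By the Cauchy–Schwarz inequality, the stalls at the vertices of $V_k$ have at most

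$$4\,(3\cdot2^{n-k})^{1/2}(3\cdot2^k\varphi^n)^{1/2}=12(2\varphi)^{n/2}$$

pivots in all. Summing over the $n-1$ values of $k$ and adding the nondegenerate pivots gives the stated bound. It is $O(1.8^n)$ because $(2\varphi)^{1/2}<1.799$. ∎

**4. Concluding remarks.** When $b=0$ the whole computation is one stall, so the worst case of Rule I on such problems is $\Theta(\varphi^n)$. For general $b$ we have not found the exact rate of growth of the total number of pivots. Theorems 2.1 and 3.1 place its base between $1.618$ and $1.799$.

The golden ratio appears both in Theorem 1.1 and in Observation 3.3, but the former cannot be explained by perturbing $b$ and counting vertices. When $m=(n+1)/2$, formula (3.1) allows a nondegenerate problem only $O((27/4)^{n/4})=O(1.612^n)$ vertices. This also bounds the number of pivots under the lexicographic rule [6], whatever the choice of entering variables. On the problems of §2, therefore, Rule I makes exponentially more pivots at a single vertex than the lexicographic rule can make on any problem with the same $m$ and $n$.

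Bland's rules came from oriented matroids, and Theorem 1.1 remains valid for degenerate pivots in that setting. Its proof uses only the signs in (1.2) and (1.3), together with the fact that orthogonal vectors having the same nonzero sign in one coordinate have opposite signs in another. Theorem 3.1 also uses objective values and convex polytopes, and we claim it only for linear programs.
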